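# How Many Services Should an On-Demand Platform Offer? A Log-Log Law for Dedicated Multi-Server Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Weng, and Xiao (2024) study a platform that offers at most two services, one staffed by employees and one by contractors. We let the platform open any number of separately priced services, each an exact M/M/k queue with its own integer number of agents, and ask how many it opens. Suppose first that agents are equally fast and interchangeable across services. If customers' waiting sensitivities are uniform, one service is optimal at every market size. The uniform case is a knife edge. For a regular distribution with $F(\theta)$ of order $\theta^\gamma$, and a profitable market whose contractor pool grows in proportion to its size $\Lambda$, the optimal number of services stays bounded if $\gamma\ge1$. If $\gamma<1$, it equals
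$$\frac{\log\log\Lambda}{\log r}+O(1),\qquad r=\frac{2-\gamma}{1-\gamma}.$$
In that case differentiation is worth order $\sqrt\Lambda$, and the loss from offering only $n$ services decays doubly exponentially in $n$. If employees and contractors must staff separate services, possibly at different speeds, the same threshold separates a bounded number of services from $\Theta(\log\log\Lambda)$.

**Keywords:** on-demand workforce, service proliferation, pooling, Erlang C, pricing, staffing

## 1. Introduction

Delivery and ride-hailing platforms often sell the same task at several speeds and prices. A simple way to do so is to give each service its own group of agents and let customers sort themselves. Separate groups let the platform charge impatient customers more. They also waste capacity, because an agent in one group may be idle while customers wait for another.

Lu et al. (2024) analyze this trade-off for a service provider (SP) with access to employees and contractors. Their SP runs a standard service with employees, an on-demand service with contractors, or both, and they show that running both can raise profit substantially. Their theorems use uniform waiting sensitivities and an M/M/1 approximation of lead times. They examine M/M/k queues and Beta distributions numerically.

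In that model the number of services is tied to the number of labor contracts. Yet an SP with only employees could also divide them into an express group and an economy group, and could then divide them again. This paper determines when such a division pays and where it stops.

### 1.1. Our Approach and Contributions

We keep the customers and labor costs of Lu et al. (2024), use exact M/M/k lead times, and remove the limit on the number of services. We ask three questions.

1. When is one service better than every differentiated portfolio?
2. When it is not, how many services are optimal, and how large is each?
3. How much is each additional service worth?

We first consider equally fast, interchangeable agents. If $F(\theta)/\theta$ is nondecreasing, as it is for the uniform distribution, merging all services strictly raises revenue (Theorem 1). With uniform sensitivities and equal speeds, the advantage of a hybrid deployment therefore comes from its access to two labor markets. Keeping the two services apart only costs money.

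We then study large markets with a regular distribution of order $\theta^\gamma$. The optimal number of services is bounded for $\gamma\ge1$ and tends to infinity for every $\gamma<1$. In the latter case we determine it up to an additive constant (Theorem 2). The optimal portfolio is a cascade: if a service and all slower ones together hold market share $x$, the slower ones hold a share of order $x^r$. The profit lost by stopping this cascade early decays doubly exponentially (Theorem 3). The M/M/1 approximation cannot detect the cascade, since under it merging is profitable for every distribution.

Finally, we require employees and contractors to staff separate services and allow their speeds to differ. The threshold $\gamma=1$ and the order $\log\log\Lambda$ persist (Theorem 4).

### 1.2. Literature Review

Three streams of work bear on these questions.

**On-demand workforces.** Taylor (2018) models a platform with delay-sensitive customers and independent agents. Dong and Ibrahim (2020) and Lobel et al. (2024) compare employees with flexible workers for a single service. Lu et al. (2024), our starting point, add a second service. We make the number of services a decision.

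**Price and lead time differentiation.** Selling separate blocks of congestible capacity at different prices goes back to Chander and Leruth (1989) and is known as Paris Metro pricing (Odlyzko 1999). The closest general results we know are those of Chau et al. (2014), who use the same utility function as we do. They show that, under economies of scale, dividing capacity does not help if all classes keep the same price. Zou et al. (2017) solve the design problem under constant returns to scale and obtain a continuum of classes when capacity is scarce. We combine unrestricted prices with the economies of scale of the M/M/k queue.

Other work differentiates through priorities on shared capacity (Afèche and Pavlin 2016, Maglaras et al. 2018). A few priority classes are known to be nearly optimal (Wilson 1989, Nazerzadeh and Randhawa 2018). An extra priority class sacrifices no pooling, so the trade-off that fixes our number of services does not arise there. Our revenue formula is the standard screening calculation of Mussa and Rosen (1978) and Myerson (1981).

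**Pooling and staffing.** Smith and Whitt (1981) prove that pooling reduces mean delay when customers have the same service times. Partitioning can help when service times differ (Whitt 1999, Cao et al. 2021) or when customers observe queues and balk (Sunar et al. 2021). Neither feature is present here. Our pooling inequality is obtained by the usual combination of economies of scale and convexity (Smith and Whitt 1981, Calabrese 1992). Our staffing estimate is a square-root rule in the spirit of Borst et al. (2004), but it must hold uniformly over services ranging from a few agents to order $\Lambda$. We are not aware of earlier work that identifies the threshold $\gamma=1$ or the growth of the optimal number of dedicated queues.

**Outline.** Section 2 gives the model. Section 3 treats a single service and Section 4 treats differentiated services. Section 5 considers separate workforces, and Section 6 concludes. All proofs are in the appendices.

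## 2. Problem Formulation

**Customer behavior.** Potential customers arrive as a Poisson process of rate $\Lambda$. A customer with waiting sensitivity $\theta$ gets utility $V-p-\theta T$ from a service with price $p$ and expected lead time $T$. She does not observe the queues, and she either chooses the best service or balks for utility zero. The distribution $F$ of $\theta$ on $[0,1]$ has a density $f$ that is positive and continuous on $(0,1)$.

**Service mechanism.** Service $i$ is a first-come-first-served M/M/$k_i$ queue with $k_i\in\{1,2,\dots\}$ dedicated agents of speed $\mu_i$ and arrival rate $\lambda_i>0$. Its *load* is $a_i=\lambda_i/\mu_i$ and its *spare capacity* is $s_i=k_i-a_i>0$. Its lead time is
$$T_i=\frac{1+W(a_i,s_i)}{\mu_i},$$
where $W(a,s)$ is the Erlang C delay probability divided by $s$. We write $W_i=W(a_i,s_i)$.

An employee has speed $\mu_s$ and costs $w_s>0$ per hour. A contractor has speed $\mu_o$. There are $K$ potential contractors, with reservation rates uniform on $[0,1]$. As in Lu et al. (2024), attracting $k\le K$ of them requires hourly earnings $k/K$, for a total bill of $k^2/K$. Per-service wages are set so that every contractor has these earnings.

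We consider four systems. The first three have a single *labor pool* with cost $\Gamma(k)$, where $k=\sum_i k_i$.

- *System S* uses employees, so $\Gamma(k)=w_sk$.
- *System O* uses contractors, so $\Gamma(k)=k^2/K$ for $k\le K$.
- *System B* has $\mu_s=\mu_o$ and may blend both types within a service, so $\Gamma(k)=\min\{w_s(k-j)+j^2/K\}$ over integers $0\le j\le\min\{k,K\}$.
- *System H* has two pools, employees and contractors, with arbitrary speeds. Each service is staffed from one pool. This is the hybrid model of Lu et al. (2024) with any number of services.

**Service deployment and pricing.** A *portfolio* consists of finitely many services with their prices, staffing levels and equilibrium arrival rates. Index its $n$ services so that $T_1\ge\dots\ge T_n$. Let $Q=F^{-1}$ and $x_0=0$, and define
$$G(x)=xQ(x),\qquad x_i=\frac{\lambda_1+\dots+\lambda_i}{\Lambda},\qquad h_i=\Lambda\,[G(x_i)-G(x_{i-1})],\qquad v_i=\frac{h_i}{\lambda_i}.$$
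The derivative $\varphi(x)=G'(x)$ is the virtual waiting sensitivity $\theta+F(\theta)/f(\theta)$ at $\theta=Q(x)$, and $v_i$ is its average over the customers of service $i$. We call $F$ *regular* if $\varphi$ is nondecreasing.

By Lemma B1, the best prices that support given rates and staffing levels yield the profit
$$V\Lambda x_n-D-\text{labor cost},\qquad D=\sum_{i=1}^n h_iT_i. \tag{1}$$
Let $\pi^*$ be the optimal profit, and $\pi_n$ the optimal profit with at most $n$ services. Both are attained. We write $N$ for the number of services in an optimal portfolio. Statements about $N$ hold for every optimal portfolio.

Our asymptotic results use the following assumption.

**Assumption 1 (Large market).** The distribution $F$ is regular, and for some $\gamma>0$ the ratio $F(\theta)/\theta^\gamma$ is bounded away from $0$ and $\infty$ on $(0,1]$. As $\Lambda\to\infty$, we have $K=\kappa\Lambda$ with $\kappa>0$, and all other parameters are fixed. The service value satisfies $V>0$, and $V>w_s/\mu_s$ in System S.

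Every Beta$(\gamma,b)$ distribution with $b\ge1$ qualifies. Its regularity follows from
$$\frac{F(\theta)}{f(\theta)}=\theta\int_0^1u^{\gamma-1}\Big(\frac{1-u\theta}{1-\theta}\Big)^{b-1}du.$$

We write $X\lesssim Y$ if $X\le CY$ for all large $\Lambda$, with $C$ depending only on the fixed parameters. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Constants never depend on the service index or on a limit on the number of services.

## 3. Portfolio of a Single Service

Under the M/M/1 approximation the lead time is $1/(\mu s)$. Merging two equally fast groups adds their spare capacities, so the merged service is faster than both and merging always pays.

With exact lead times, the merged service can be slower than the faster of its parts. Take $\mu=1$, three agents and $\Lambda=1.5$, with every customer served. One queue has mean wait $0.158$. Now give one agent a load of $0.8$ and the other two a load of $0.7$. The mean waits become $4$ and $0.140$. If $F(\theta)=\theta^{1/9}$, the slow service carries the fraction $(0.8/1.5)^{10}$ of the weight in (1). The weighted wait is then $0.147$, so the division raises revenue.

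Our first result rules this out for a class of distributions that includes the uniform one.

**Theorem 1 (Optimality of a single service).** *Consider System S, O or B, and suppose $F(\theta)/\theta$ is nondecreasing. For every $\Lambda$, any portfolio with two or more services earns strictly less revenue than an optimally priced single service with the same agents and the same total demand.*

The proof rests on the subadditivity of $a^2W$. The classical pooling inequality concerns $aW$, the mean queue length, and is too weak here because (1) discounts the delay of patient customers. The condition on $F$ ensures that this discount is at most quadratic in their market share.

**Corollary 1 (Source of the hybrid gain).** *Suppose $\mu_s=\mu_o$ and $F$ is uniform. Every portfolio of System H that uses both employees and contractors is strictly less profitable than one service staffed jointly by the same agents.*

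In this setting, an SP that can dispatch both types of agents from one queue should do so.

## 4. Portfolio of Differentiated Services

### 4.1. Optimal Number of Services

We begin with a restriction that holds at every market size.

**Proposition 1 (Spacing of services).** *Let $F$ be regular. In any of the four systems, consider an optimal portfolio, with or without a limit on the number of services. If services $i<j$ are staffed from the same pool, then*
$$\frac{v_j}{v_i}>2+\frac{\lambda_j}{\lambda_i}.$$

Two groups from the same pool are thus kept apart only if their customers' average virtual sensitivities differ by more than a factor of two. An unbounded number of services can arise only near $\theta=0$. The next theorem says when it does.

**Theorem 2 (Optimal number of services).** *Consider System S, O or B under Assumption 1.*

*(a) If $\gamma\ge1$, then $N=O(1)$.*

*(b) If $\gamma<1$, let $r=(2-\gamma)/(1-\gamma)$. Then*
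$$N=\frac{\log\log\Lambda}{\log r}+O(1).$$
*Moreover, $x_N\asymp1$, $\;x_{i-1}\asymp x_i^{\,r}$ for $2\le i\le N$, and $\Lambda^{-1}\lesssim x_1\lesssim\Lambda^{-1/r}$.*

For $F(\theta)=\theta^\gamma$, Theorems 1 and 2 give a sharp transition. One service is optimal at every scale when $\gamma\ge1$, while $N\to\infty$ when $\gamma<1$. For example, $\gamma=1/2$ gives $N=\log_3\log\Lambda+O(1)$. The leading term does not depend on the service value, the wage or the labor contract.

The intuition is as follows. Put $q=1/\gamma$, and consider a service that covers the customer quantiles $[0,x]$. Move the quantiles $[0,y]$ to a new, heavily loaded service. Its delay and spare capacity cost order $\sqrt\Lambda\,y^{(1+q)/2}$. The old service keeps almost all of its spare capacity with a smaller load, which saves order $\sqrt\Lambda\,y\,x^{q-1/2}$. For small $x$, the saving can exceed the cost only if $q>1$, and the two balance at $y\asymp x^r$. The same reasoning applies to the new service, until the next one would have less than one agent.

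The proof shows that every optimal portfolio has this form. The main obstacle is integer staffing. The slowest services may have spare capacity far below one agent, so adding or removing an agent says little about them. We instead use the optimality of the customer cutoffs to compare their marginal congestion costs with those of the large services (Lemma B3).

### 4.2. Value of Service Proliferation

**Theorem 3 (Value of service proliferation).** *Consider System S, O or B under Assumption 1 with $\gamma<1$. There are constants $c,C>0$ such that, for all large $\Lambda$ and all $1\le n\le\log_r\log\Lambda-C$,*
$$\sqrt\Lambda\,e^{-Cr^n}\;\le\;\pi_{n+1}-\pi_n\;\le\;\pi^*-\pi_n\;\le\;C\sqrt\Lambda\,e^{-cr^n}.$$
*The last inequality holds for every $n\ge1$. In particular, $\pi^*-\pi_1\asymp\sqrt\Lambda$.*

No fixed number of services is optimal in all large markets, but a short menu captures almost all of the gain. That gain is small relative to profit, which has order $\Lambda$. It can nevertheless account for almost the whole cost of congestion. In System S, the profit with neither waiting nor spare capacity would be $\Lambda\bar\pi$, where
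$$\bar\pi=\max_{0\le x\le1}\big\{(V-w_s/\mu_s)x-G(x)/\mu_s\big\}. \tag{2}$$

**Proposition 2 (Share of the congestion cost).** *Consider System S with $\mu_s=1$ and $F(\theta)=\theta^\gamma$, and fix $w_s>0$ and $\varepsilon>0$. If $\gamma$ is small enough and $V\ge w_s+1+1/\gamma$, then for all large $\Lambda$,*
$$\Lambda\bar\pi-\pi_2\le\varepsilon\,(\Lambda\bar\pi-\pi_1).$$

## 5. Extension: Separate Workforces with Different Speeds

In System H, neighboring services may belong to different pools, and then they cannot be merged. Our merging arguments also apply to services that are not neighbors, which is enough to recover the threshold.

**Theorem 4 (Hybrid model).** *Consider System H under Assumption 1, with arbitrary $\mu_s,\mu_o>0$. If $\gamma\ge1$, then $N=O(1)$. If $\gamma<1$, then*
$$\log_r\log\Lambda-O(1)\;\le\;N\;\le\;2\log_2\log\Lambda+O(1).$$

Thus, for every $\gamma<1$, offering at most one service per workforce is strictly suboptimal in a large enough market.

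## 6. Concluding Remarks

With dedicated M/M/k queues and regular sensitivities, the growth of the optimal portfolio is governed by the mass of very patient customers. Equally fast, interchangeable agents should form one service when sensitivities are uniform. When $F(\theta)$ has order $\theta^\gamma$ with $\gamma<1$, they should form a cascade whose length grows like $\log\log\Lambda$.

We leave two questions about System H open. We do not identify the leading constant in Theorem 4. For uniform sensitivities we prove that the number of services is bounded, but not that it is at most two. It would also be useful to know whether the cascade survives when idle agents may help other services.

## Appendix A. Proofs

The proofs use five lemmas from Appendix B. Theorem 1 and Proposition 1 use only Lemmas B1 and B2, and Lemmas B3–B5 build on Proposition 1. Under Assumption 1 we put $q=1/\gamma$, so that $G(x)\asymp x^{1+q}$. When $q>1$, we have $r=(2q-1)/(q-1)$.

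**Proof of Theorem 1.** Choose the time unit so that the common speed is $1$. Let $a=\sum_ia_i$ and $s=\sum_is_i$. Since $Q(x)/x$ is nonincreasing, $G(y)\ge G(x_n)(y/x_n)^2$ for $y\le x_n$. Formula (B1) and Lemma B2(a) give
$$\frac{D}{\Lambda G(x_n)}\ \ge\ 1+\sum_{i,j}\frac{a_ia_j}{a^2}\min\{W_i,W_j\}\ >\ 1+\sum_i\frac{a_i^2}{a^2}W_i\ \ge\ 1+W(a,s).$$
The merged service has $D=\Lambda G(x_n)[1+W(a,s)]$, so it earns strictly more. ∎

**Proof of Corollary 1.** The preceding comparison uses only the equality of speeds, and merging leaves the labor bill unchanged. ∎

**Proof of Proposition 1.** Merge services $i$ and $j$, and let $\widehat W=W(a_i+a_j,s_i+s_j)$. In (B2), assign the merged service the union of their two quantile intervals. Optimality implies
$$(h_i+h_j)\widehat W\ \ge\ h_iW_i+h_jW_j\ \ge\ (h_i+h_j)W_j, \tag{A1}$$
where the last step uses $W_i\ge W_j$.

Let $z=\lambda_i/(\lambda_i+\lambda_j)$. Lemma B2(a) gives
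$$\widehat W\le z^2W_i+(1-z)^2W_j<z^2W_i+(1-z^2)W_j.$$
Together with (A1), this forces $h_i/(h_i+h_j)<z^2$. Hence $h_j/h_i>(2\lambda_i\lambda_j+\lambda_j^2)/\lambda_i^2$, which is the claim. ∎

**Proof of Theorem 2.** Let $\delta$ be as in Lemma B4. Call service $j$ *small* if $x_j\le\delta$, and *wide* if $\lambda_j\ge\Lambda x_j/4$. By Lemma B3(c), only $O(1)$ services are not small.

*(a)* We prove this part for all four systems. Suppose that $j$ is small and wide, and that some $i<j$ belongs to the same pool. Since $q\le1$, Lemma B4 gives
$$x_j^{q-1}\le x_i^{q-1}\lesssim x_j^{2q-1},$$
so $x_j\gtrsim1$. After reducing $\delta$, this is impossible. Each pool therefore has at most one service that is both small and wide.

If $j\ge3$ is small, two of the services $j-2,j-1,j$ share a pool, so $x_{j-2}\le x_j/2$ by Lemma B4. Thus $\lambda_{j-1}+\lambda_j\ge\Lambda x_j/2$, and one of $j-1$ and $j$ is wide. Taking $j=3,5,7$ shows that seven small services would include three wide ones. Hence at most six services are small, and $N=O(1)$.

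*(b)* If $i\ge2$ is small, Lemma B4 gives $x_{i-1}\le x_i/2$, so $i$ is wide. The same lemma then gives $x_{i-1}\lesssim x_i^r$. This bound is trivial if $i$ is not small.

No division of a service is profitable, so Lemma B5 gives
$$x_{i-1}+1/\Lambda>\eta x_i^r\qquad(1\le i\le N). \tag{A2}$$
By Lemma B3(b), $x_1\gtrsim1/\Lambda$. Thus (A2) yields $x_{i-1}\gtrsim x_i^r$ for $i\ge2$ and $x_1\lesssim\Lambda^{-1/r}$. Also $x_N\asymp1$ by Lemma B3(a). This proves the claims about market shares.

Put $L_i=\log(1/x_i)$. There is a constant $\beta>0$ with $|L_{i-1}-rL_i|\le(r-1)\beta$ for $i\ge2$, that is,
$$L_{i-1}+\beta\le r(L_i+\beta),\qquad L_{i-1}-\beta\ge r(L_i-\beta).$$
We have $L_N=O(1)$, and only $O(1)$ services have $L_i<\beta+1$ by Lemma B3(c). Iterating gives a constant integer $d$ such that
$$L_i\le r^{N-i+d}\quad(1\le i\le N),\qquad L_i\ge r^{N-i-d}\quad(1\le i\le N-d). \tag{A3}$$
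Since $L_1\asymp\log\Lambda$, it follows that $N=\log_r\log\Lambda+O(1)$.

For later use, note that the first bound in (A3) and the lower bound on $N$ use only (A2) and Lemma B3. ∎

**Proof of Theorem 3.** For the upper bound we may assume $n<N$. Let $i=N-n+1$, and merge services $1,\dots,i$ of an optimal portfolio. By Lemma B3(d), the merged spare capacity satisfies
$$\sum_{t\le i}s_t\gtrsim\sum_{t\le i}\sqrt{h_t}\ge\sqrt{\Lambda G(x_i)}.$$
By (B2) and $W\le1/s$, the loss is at most a constant times $\sqrt{\Lambda G(x_i)}\asymp\sqrt\Lambda\,e^{-(1+q)L_i/2}$. If $n>d$, then $L_i\ge r^{n-1-d}$ by (A3). If $n\le d$, use $L_i\ge0$ and enlarge $C$.

For the lower bound, take a portfolio attaining $\pi_n$. Lemmas B3 and B5 apply to it. If (A2) held at all of its services, it would have at least $\log_r\log\Lambda-O(1)$ of them. This is excluded when $C$ is large.

Let $i$ be the largest index at which (A2) fails. Then $x_{t-1}\gtrsim x_t^r$ for all $t>i$, so the iteration above gives $L_i\lesssim r^n$. By Lemma B5, dividing service $i$ gains at least a constant times $\sqrt\Lambda\,e^{-(r+q-1/2)L_i}$. This is at least $\sqrt\Lambda\,e^{-Cr^n}$ for large $C$, and the new portfolio has at most $n+1$ services. ∎

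**Proof of Proposition 2.** Here $G(x)=x^{1+q}$, and $x=1$ is the unique maximizer in (2). A single service with share $x$ and spare capacity $s$ falls short of $\Lambda\bar\pi$ by
$$\Lambda\big[\bar\pi-(V-w_s)x+G(x)\big]+w_ss+\Lambda G(x)W(\Lambda x,s).$$
If $G(x)<1/2$, the first term has order $\Lambda$. If $s\ge\sqrt\Lambda$, the second is at least $w_s\sqrt\Lambda$. Otherwise $x\ge G(x)\ge1/2$, and the third is at least $\frac\Lambda2W(\Lambda/2,\sqrt\Lambda)$. By Lemma B2, $\Lambda\bar\pi-\pi_1\ge c_0\sqrt\Lambda$ for large $\Lambda$, where $c_0>0$ depends only on $w_s$.

Now fix $\xi\in(0,1)$. Use two services for the quantiles $[0,1-\xi^6]$ and $(1-\xi^6,1]$, each with spare capacity in $[\xi\sqrt\Lambda,\xi\sqrt\Lambda+1]$. By (B2) and the two upper bounds in Lemma B2(b),
$$\Lambda\bar\pi-\pi_2\le\Big[2w_s\xi+\frac{(1-\xi^6)^{1+q}}{\xi}+4\xi\Big]\sqrt\Lambda+2w_s.$$
Choose $\xi$ small and then $q$ large, so that the bracket is below $\varepsilon c_0$. ∎

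**Proof of Theorem 4.** The case $\gamma\ge1$ was covered in the proof of Theorem 2(a). Let $\gamma<1$. Lemmas B3 and B5 hold in System H, so (A2) and the lower bound on $N$ follow as before.

Among any three consecutive services, two share a pool. Lemma B4 therefore gives $x_{j-2}\lesssim x_j^2$ for $j\ge3$, the bound being trivial when $x_j>\delta$. Thus $L_{j-2}-\beta\ge2(L_j-\beta)$ for some constant $\beta>0$. Only $O(1)$ services have $L_j<\beta+1$, and every $L_j$ is $O(\log\Lambda)$. Hence $N\le2\log_2\log\Lambda+O(1)$. ∎

## Appendix B. Supplemental Lemmas

**Lemma B1 (Revenue).** *For given rates and staffing levels, the largest equilibrium revenue is $V\Lambda x_n-D$, and*
$$D=\Lambda\int_0^\infty G(y(t))\,dt,\qquad y(t)=\frac1\Lambda\sum_{i:\,T_i>t}\lambda_i. \tag{B1}$$
*If $F$ is regular, then for every partition of $[0,x_n]$ into sets $E_i$ of measure $\lambda_i/\Lambda$,*
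$$D\le\Lambda\sum_iT_i\int_{E_i}\varphi(x)\,dx. \tag{B2}$$
*The optimal profits $\pi^*$ and $\pi_n$ are attained.*

*Proof.* More sensitive customers choose weakly shorter lead times, and those who balk are the most sensitive. Services with equal lead times have equal prices. We may therefore assign the quantiles $(x_{i-1},x_i]$ to service $i$. Indifference at the cutoffs and participation require
$$p_{i+1}-p_i=Q(x_i)(T_i-T_{i+1}),\qquad p_n\le V-Q(x_n)T_n.$$
By single crossing, these prices with equality in the last condition support the assignment. The resulting revenue is
$$\Lambda\Big[Vx_n-G(x_n)T_n-\sum_{i<n}G(x_i)(T_i-T_{i+1})\Big],$$
which gives both (1) and (B1).

If $\varphi$ is nondecreasing, then $G(|E|)\le\int_E\varphi$ for every measurable $E\subseteq[0,1]$. Applying this to $E=\bigcup_{i:T_i>t}E_i$ and integrating over $t$ gives (B2).

Revenue is at most $V\Lambda$, so only finitely many staffing vectors can give nonnegative profit. For each of them, (B1) is continuous in the rates, including at zero rates, and tends to infinity as any $\lambda_i\uparrow k_i\mu_i$. A service with zero rate can be deleted. Hence the optima are attained. ∎

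**Lemma B2 (Erlang C).** *The function $W$ extends smoothly to all $a,s>0$ and has the following properties.*

*(a) If each $a_i+s_i$ is an integer, then $\sum_ia_i^2W(a_i,s_i)\ge a^2W(a,s)$, where $a=\sum_ia_i$ and $s=\sum_is_i$.*

*(b) $W$ increases in $a$, decreases in $s$, and satisfies $W\le1/s$. If $a\ge1$, then also $W\le4\sqrt a/s^2$.*

*(c) Let $M\ge1$ and $\mathcal R_M=\{(a,s):a\ge1/M,\ 0<s\le M\sqrt a\}$. On $\mathcal R_M$, with constants depending only on $M$,*
$$W\asymp s^{-1},\qquad-\partial_sW\asymp s^{-2},\qquad\partial_aW\asymp a^{-3/2}.$$

*Proof.* For an integer $k=a+s$ and $\rho=a/k$, the Erlang C probability $P_k(\rho)$ satisfies
$$\frac1{P_k(\rho)}=1+(1-\rho)\sum_{j=1}^k\rho^{-j}\prod_{l=0}^{j-1}\Big(1-\frac lk\Big)=1+s\int_0^\infty e^{-at}(1+t)^{k-1}dt.$$
The second equality follows by expanding $(1+t)^{k-1}$. This is the classical integral form (see Jagers and van Doorn 1986). Substituting $1+t=e^u$ and writing $\psi(u)=e^u-1-u$ gives
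$$W(a,s)=\frac1{s+s^2R(a,s)},\qquad R(a,s)=\int_0^\infty e^{su-a\psi(u)}du. \tag{B3}$$
This defines the extension.

*(a)* The finite sum above increases in $k$, so $P_k(\rho)$ decreases in $k$. The mean queue length $\rho P_k(\rho)/(1-\rho)$ is increasing and convex in $\rho\in(0,1)$ (Grassmann 1983, Lee and Cohen 1983). Hence $g_k(\rho)=\rho^2P_k(\rho)/(1-\rho)$ is convex in $\rho$ and decreasing in $k$. Since $a^2W=kg_k(\rho)$, Jensen's inequality gives
$$\sum_ik_ig_{k_i}(\rho_i)\ge\sum_ik_ig_k(\rho_i)\ge kg_k(\rho).$$

*(b)* Monotonicity and $W\le1/s$ follow from (B3). For $t\ge0$ we have
$$\tfrac12t^2\le a\psi(t/\sqrt a)\le\tfrac12t^2e^{t/\sqrt a}. \tag{B4}$$
For $a\ge1$, substitute $u=t/\sqrt a$ and restrict the integral to $t\le1$. This gives $R\ge e^{-e/2}/\sqrt a\ge1/(4\sqrt a)$.

*(c)* Make the same substitution. On $\mathcal R_M$ we have $0\le su\le Mt$ and $t/\sqrt a\le t\sqrt M$. By (B4), $R\lesssim a^{-1/2}$ and $\partial_sR\lesssim a^{-1}$. Also
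$$-\partial_aR=a^{-3/2}\int_0^\infty a\psi(t/\sqrt a)\,e^{st/\sqrt a-a\psi(t/\sqrt a)}dt\asymp a^{-3/2},$$
where the lower bound comes from $t\le1$. Since $sR\lesssim1$, we get $W\asymp1/s$. The other two claims follow from
$$-\partial_sW=W^2(1+2sR+s^2\partial_sR),\qquad\partial_aW=-W^2s^2\partial_aR.\qquad∎$$

In the remaining lemmas, Assumption 1 holds and $\Lambda$ is large. We fix a portfolio that is either optimal in one of the four systems, or optimal in System S, O or B subject to a positive limit on the number of services. It has $n$ services.

**Lemma B3 (Size and staffing).** *Uniformly over the services:*

*(a) $x_n\gtrsim1$. There is a constant $w>0$ such that dismissing $d$ agents from one pool saves at least $wd$.*

*(b) $\lambda_i\gtrsim1$ and $v_i\asymp\varphi(x_i)\asymp x_i^q$.*

*(c) $n=O(\log\Lambda)$, and for each fixed $\delta>0$ only $O(1)$ services have $x_i>\delta$.*

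*(d) $s_i\asymp\sqrt{h_i}$, and all points $(a_i,s_i)$ lie in one fixed region $\mathcal R_M$.*

*Proof.* *(a)* Consider one service with a small fixed share $x$ and spare capacity $\sqrt\Lambda+O(1)$. Staff it with employees in System S and with contractors otherwise. Since $G(x)=o(x)$, it earns order $\Lambda$. Thus the optimal profit is $\gtrsim\Lambda$, and $x_n\gtrsim1$.

Each pool has a convex cost with $\Gamma(0)=0$. In System B this holds because $\Gamma$ is the infimal convolution of two convex sequences. Dismissing $d$ of $k$ agents therefore saves at least $d\,\Gamma(k)/k$, and it suffices to bound the average wage from below.

For employees the average wage is $w_s$. In Systems O and B we have $k\gtrsim\Lambda$. The average wage is $k/K$ in System O and at least $\min\{w_s/2,k/(4K)\}$ in System B.

It remains to show that System H uses $k_o\gtrsim\Lambda$ contractors. If employees serve a share $x$, then $D\ge\Lambda G(x)/\mu_s$ by (B1), and their wages are at least $w_s\Lambda x/\mu_s$. Profit is therefore at most $\Lambda\bar\pi+V\mu_ok_o$, with $\bar\pi$ as in (2). So it is enough to show that $\pi^*-\Lambda\bar\pi\gtrsim\Lambda$.

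We have already shown this if $\bar\pi=0$. Otherwise let $\bar x>0$ attain (2), and fix a small $y\in(0,\bar x)$. Assign $[0,y]$ to contractors and $(y,\bar x]$ to employees, each with spare capacity $\sqrt\Lambda+O(1)$. By (B2),
$$\pi^*\ge\Lambda\Big[\bar\pi+\frac{w_sy}{\mu_s}-\frac{G(y)}{\mu_o}-\frac{y^2}{\kappa\mu_o^2}\Big]-O(\sqrt\Lambda).$$
The bracket exceeds $\bar\pi$ for small $y$.

*(b)* Delete service $i$ with its agents, keeping the other rates fixed. This saves at least $w$, lowers $V\Lambda x_n$ by $V\lambda_i$, and does not increase (B1). Hence $\lambda_i\ge w/V$.

Define the marginal congestion cost at fixed staffing by
$$m_i=h_i\frac{\partial T_i}{\partial\lambda_i}=\frac{h_i}{\mu_i^2}\,(\partial_aW-\partial_sW)(a_i,s_i)>0.$$
Hold the staffing and the indexing fixed, and vary the cutoffs $x_i$. By (B2), the expression $V\Lambda x_n-\sum_ih_iT_i$ remains a lower bound on revenue even if the order of the lead times changes. It is exact at our portfolio, so it is maximized there. Its derivative in $x_i$ vanishes for $i<n$, and its left derivative in $x_n$ is nonnegative. Therefore
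$$m_{i+1}-m_i=\varphi(x_i)(T_i-T_{i+1})\ge0,\qquad m_n+\varphi(x_n)T_n\le V, \tag{B5}$$
where $\varphi(1)$ means the left limit. In particular, $m_i\le V$ for all $i$, and $\varphi(x_n)\lesssim1$.

Convexity of $G$ gives $Q(x_i)\le v_i\le\varphi(x_i)$, and $Q(x_i)\asymp x_i^q$. If $x_i\le1/2$, then $\varphi(x_i)\le G(2x_i)/x_i\lesssim x_i^q$. If $x_i>1/2$, then $\varphi(x_i)\le\varphi(x_n)\lesssim1\lesssim x_i^q$.

*(c)* By (b), $\Lambda^{-q}\lesssim v_i\lesssim1$, and $v_i\gtrsim\delta^q$ when $x_i>\delta$. By Proposition 1, successive values of $v_i$ within a pool more than double. Both claims follow because there are at most two pools.

*(d)* If $s_i\ge2$, dismiss $\lfloor s_i/2\rfloor\ge s_i/4$ agents from service $i$. This saves at least $ws_i/4$. By (B2) and $W\le1/s$, it raises $D$ by at most $2h_i/(\mu_is_i)$. So in all cases
$$s_i\lesssim1+\sqrt{h_i}. \tag{B6}$$
Since $a_i\gtrsim1$ and $h_i\lesssim a_i$, all points $(a_i,s_i)$ lie in some fixed $\mathcal R_M$. There $a^{-3/2}\lesssim s^{-2}$, so Lemma B2(c) gives
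$$m_i\asymp h_i/s_i^2.$$
The bound $m_i\le V$ now yields $s_i\gtrsim\sqrt{h_i}$. It remains to prove $m_i\gtrsim1$.

By (B6), there is a constant $m_0>0$ such that $m_j\ge m_0$ whenever $h_j\ge1$. Suppose that $h_i<1$ and $x_i\le\delta_1$, where $\delta_1$ is a small constant to be chosen. Then
$$\sum_{t>i}h_t=\Lambda[G(x_n)-G(x_i)]\gtrsim\Lambda.$$
By (c), there is a first index $j>i$ with $h_j\ge1$. For every $t$, part (b) gives $s_t\gtrsim\sqrt{\lambda_tv_t}\gtrsim\sqrt{v_t}$, and hence
$$\varphi(x_t)T_t\lesssim v_t(1+1/s_t)\lesssim\sqrt{v_t}.$$
Sum (B5), and use the geometric growth of $v_t$ within each pool:
$$m_j-m_i\lesssim\sum_{t=i}^{j-1}\sqrt{v_t}\lesssim\sqrt{v_{j-1}}\asymp x_{j-1}^{q/2}.$$
These constants do not depend on $\delta_1$. By the choice of $j$, we have $G(x_{j-1})\le G(\delta_1)+n/\Lambda$. For $\delta_1$ small and $\Lambda$ large, it follows that $m_j-m_i\le m_0/2$, so $m_i\ge m_0/2$.

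Finally, if $x_i>\delta_1$, then $h_i=\lambda_iv_i\gtrsim1$, and (B6) gives $s_i\lesssim\sqrt{h_i}$ directly. ∎

**Lemma B4 (Merging).** *There is a constant $\delta>0$ with the following property. If services $i<j$ belong to the same pool and $x_j\le\delta$, then $x_i\lesssim x_j^2$ and $x_i\le x_j/2$. If also $\lambda_j\ge\Lambda x_j/4$, then $x_i^{q-1}\lesssim x_j^{2q-1}$.*

*Proof.* Let $a=a_i+a_j$. By (A1), $W(a,s_i+s_j)\ge W(a_j,s_j)$. Hence
$$W(a,s_j)-W(a,s_i+s_j)\le W(a,s_j)-W(a_j,s_j).$$
The segments from $(a_j,s_j)$ to $(a,s_j)$ and from there to $(a,s_i+s_j)$ lie in $\mathcal R_{2M}$. Integrating the derivative bounds of Lemma B2(c) along them gives
$$\frac{s_i}{s_j(s_i+s_j)}\lesssim\int_{a_j}^at^{-3/2}dt\lesssim a_j^{-1/2}\min\Big\{1,\frac{\lambda_i}{\lambda_j}\Big\}.$$
By Lemma B3(d), $s_j\asymp\sqrt{a_jv_j}$, so
$$\frac{s_i}{s_i+s_j}\lesssim\sqrt{v_j}\,\min\Big\{1,\frac{\lambda_i}{\lambda_j}\Big\}.$$
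For small $\delta$ this forces $s_i\le s_j$, so the same bound holds for $s_i/s_j$. Squaring and using $s_t^2\asymp\lambda_tv_t$ yields
$$x_i^q\asymp v_i\lesssim v_j^2\min\Big\{\frac{\lambda_j}{\lambda_i},\frac{\lambda_i}{\lambda_j}\Big\}\asymp x_j^{2q}\min\Big\{\frac{\lambda_j}{\lambda_i},\frac{\lambda_i}{\lambda_j}\Big\}.$$
The minimum is at most $1$, so $x_i\lesssim x_j^2$. After reducing $\delta$, this gives $x_i\le x_j/2$. If $\lambda_j\ge\Lambda x_j/4$, the minimum is at most $4x_i/x_j$, which gives the last claim. ∎

**Lemma B5 (Dividing).** *Let $q>1$. There is a constant $\eta>0$ such that, whenever $x_{i-1}+1/\Lambda\le\eta x_i^r$, service $i$ can be divided into two services that use the same agents and raise profit by an amount $\gtrsim\sqrt\Lambda\,x_i^{\,r+q-1/2}$.*

*Proof.* Let $\eta\le1/2$. All constants below are independent of $\eta$. Write $x=x_i$ and $y=\eta x^r\le\eta x$. Since $x_{i-1}\le x/2$, Lemma B3 gives
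$$a_i\asymp\Lambda x,\qquad h_i\asymp s_i^2\asymp\Lambda x^{1+q}.$$
Define
$$\ell=\lfloor\Lambda y\rfloor,\qquad\sigma=\tfrac12\sqrt{\ell y^q},\qquad b=\ell-\sigma.$$
Because $\Lambda y\ge1$, we have $\ell\ge\max\{1,\Lambda y/2\}$. Hence $\sigma\le\ell/2$, $\;b\asymp\Lambda y$ and $\sigma\asymp\sqrt\Lambda\,y^{(1+q)/2}$. For small $\eta$ it follows that $b\le a_i/2$ and $\sigma\le s_i/2$.

Move $\ell$ agents and load $b$ from service $i$ to a new service, which then has spare capacity $\sigma$. The remainder has load $a_i-b$, spare capacity $s_i-\sigma$, and a positive integer number of agents. Labor cost and total demand are unchanged.

In (B2), assign the new service the lowest quantiles of service $i$. Since $x_{i-1}\le y$, its weight $g$ satisfies
$$g\le\Lambda G(x_{i-1}+\mu_ib/\Lambda)\lesssim\Lambda y^{1+q}\asymp\sigma^2.$$
The remainder has weight at most $h_i$, so the change $\Delta D$ in $D$ obeys
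$$\mu_i\,\Delta D\le\frac g\sigma+h_i\big[W(a_i-b,s_i-\sigma)-W(a_i,s_i)\big].$$
The rectangle $[a_i/2,a_i]\times[s_i/2,s_i]$ lies in $\mathcal R_{2M}$. By Lemma B2(c), there are positive constants such that
$$\mu_i\,\Delta D\le C_1\sigma+C_2\frac{h_i\sigma}{s_i^2}-c_1\frac{h_ib}{a_i^{3/2}}\le\sqrt\Lambda\,y\,\big(C_3\,y^{(q-1)/2}-c_2\,x^{q-1/2}\big).$$
By the definition of $r$, we have $y^{(q-1)/2}=\eta^{(q-1)/2}x^{q-1/2}$. Fix $\eta$ small enough that $C_3\eta^{(q-1)/2}\le c_2/2$. Then profit rises by at least
$$\frac{c_2\eta}{2\mu_i}\sqrt\Lambda\,x^{\,r+q-1/2}.\qquad∎$$
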